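\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\tuples}{{\sf tuples}}
\newcommand{\cert}{{\sf Cert}}
\newcommand{\loc}{{\sf Loc}}
\newcommand{\srepans}{{\sf SRep\_ans}}
\newcommand{\consans}{{\sf C\_ans}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\Box$\medskip}

\title{A Trichotomy for Consistent Selection Queries over Chased Tables with Nulls and Normalized Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laurent and Spyratos query an inconsistent table with nulls without building its repairs: their m-Chase gathers the competing values of each cell, and answers are read off one chased row at a time. Answers found in this way hold in every \emph{strong repair}, but the converse can fail. We determine when it holds, and how hard the missing answers are to find.

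\noindent Fix a normalized set $F$ of functional dependencies (one that lists all its minimal consequences) and a graph $G$ telling which attributes may occur together in a conjunct of a selection condition. For acyclic $F$, an explicit test puts $(F,G)$ in exactly one of three classes: (a) row-by-row evaluation always returns the exact strong-repair answer; (b) it does not, but exact answers, and exact ranges of counts and nonnegative sums, are computable in polynomial time; (c) some fixed Boolean query is coNP-complete in data complexity. For cyclic $F$, the same test classifies the answers over the consistent tables that keep one tuple per chased row, the condition in (c) then being part of the input.
\end{abstract}

\section{Introduction}
When a table violates its functional dependencies, a query is usually answered by keeping what holds in all repairs of the table \cite{ABC}. This can be coNP-hard with only two dependencies \cite{CM}, and it takes no account of the missing values that the dependencies allow one to infer.

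Laurent and Spyratos \cite{LS23} address both difficulties with the \emph{m-Chase}, a version of the chase that does not fail on a conflict and stores the competing values together in a cell. Their answers are obtained by inspecting each chased row separately. To relate these answers to repairs, they introduce \emph{strong repairs}, in which every chased row is represented, and prove that their consistent answers hold in all of them.

\begin{figure}[ht]
\begin{center}\footnotesize
\begin{tabular}{c|cccc}
$T$&$Emp$&$Dept$&$Addr$&$Site$\\\hline
&$e$&$d$&$a$&$s$\\
&$e$&$d'$&&$s'$
\end{tabular}
\qquad$\Longrightarrow$\qquad
\begin{tabular}{c|cccc}
$\Sigma^*$&$Emp$&$Dept$&$Addr$&$Site$\\\hline
&$e$&$d,d'$&$a$&$s$\\
&$e$&$d,d'$&$a$&$s'$
\end{tabular}
\end{center}
\caption{A table and its m-Chase\label{fig}}
\end{figure}

Figure~\ref{fig} shows what this leaves undecided. The table records employees, their departments, department addresses and the sites that employees visit. The dependencies are $Emp\to Dept$, $Dept\to Addr$ and $Emp\to Addr$. There are two strong repairs, $\{edas,edas'\}$ and $\{ed'as,ed'as'\}$. The query
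\begin{center}
{\tt select} $Emp$ {\tt from} $T$ {\tt where} $(Dept=d\wedge Site=s)\vee(Dept=d'\wedge Site=s')$
\end{center}
returns $e$ in both, although neither chased row guarantees this alone.

On this schema, our results show that three different things happen. If a condition relates $Dept$ to $Addr$, inspecting one row at a time misses nothing. If it relates $Dept$ to $Site$, answers can be missed, but they can be recovered in polynomial time. If it relates $Addr$ to $Site$, the problem can be coNP-complete.

In later work, which uses a related notion of repair, Laurent and Spyratos obtain exact answers for star schemas and \emph{independent} conditions, that is, conjunctions of single-attribute tests. They leave open the characterization of answers to selection queries under normalized acyclic dependencies \cite{LS25}. We study this question for strong repairs.

We describe a family of queries by a graph $G$ on the attributes. A condition is a conjunction of arbitrary subconditions, and two attributes may occur in the same conjunct only if they are adjacent. The edgeless graph gives the independent conditions, and the complete graph gives all conditions. We work with \emph{choices}, the consistent tables that keep exactly one tuple of each chased row. Choices are the strong repairs when the dependencies are acyclic, and also on null-free tables whose undetermined attributes form a key. For every normalized set $F$ of dependencies, and for answers over choices, our contributions are the following.
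\begin{enumerate}
\item We characterize the pairs $(F,G)$ for which row-by-row evaluation is exact. They include every $F$ when $G$ has no edge. When $G$ is complete, they are exactly those with $F$ in Boyce--Codd normal form.
\item For a larger class of \emph{nested} pairs, we compute exact answers, and exact ranges of counts and nonnegative sums, in polynomial time.
\item For every other pair we prove coNP-completeness for Boolean queries. If $F$ is acyclic, one fixed condition suffices.
\item We deduce a data complexity dichotomy for Boolean, constant-free, self-join-free conjunctive queries joining one inconsistent table, with distinct variables, to dependency-free relations. We also characterize the individual conditions for which row-by-row evaluation is exact under every $F$.
\end{enumerate}
The main tool is an exchange argument (Lemma~\ref{lem:exchange}). It shows that, once certain attributes are fixed, all rows can be optimized separately and still satisfy the dependencies together.

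Section~\ref{sec:sem} presents the semantics. Section~\ref{sec:cqa} states the classification and treats row-by-row evaluation. Section~\ref{sec:comp} gives the algorithm and the lower bounds, whose reductions are in the appendices. Section~\ref{sec:rel} discusses related work, and Section~\ref{sec:concl} concludes.

\section{The Semantics of Chased Tables}\label{sec:sem}
\subsection{Terminology and Notation}
We fix a finite set $U$ of attributes. Every domain is a copy of the rationals; the order is needed only to write the fixed conditions of our lower bounds. A \emph{tuple} $t$ is a partial function on $U$, with domain $sch(t)$ and restrictions $t.X$. A \emph{table} is a finite set of tuples. It is \emph{null-free} if all its tuples are defined on $U$.

Dependencies have the form $X\to A$, with $X\ne\emptyset$ and $A\notin X$. A table satisfies $X\to A$ if any two tuples defined on $XA$ and equal on $X$ are equal on $A$. For a set $F$ of dependencies, $X^+$ is the usual closure of $X$, and $X$ is \emph{closed} if $X^+=X$. The empty set is closed, and so is any intersection of closed sets. A null-free table satisfies $F$ if and only if, for any two tuples, the set of attributes on which they agree is closed.

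An attribute is \emph{determined} if it is the right-hand side of a dependency in $F$, and is a \emph{source} otherwise. The next two notions are taken from \cite{LS25}.

\begin{definition}
The set $F$ is \emph{normalized} if it consists of all $X\to A$ such that $A\in X^+\setminus X$ and $A\notin Y^+$ for every proper subset $Y$ of $X$. A normalized set is \emph{acyclic} if it contains no $X\to A$ and $Y\to B$ with $A\in Y$ and $B\in X$.\hfill$\Box$
\end{definition}

Every set of dependencies is logically equivalent to exactly one normalized set. Throughout the paper, $F$ is fixed and normalized. Thus:
\begin{itemize}
\item[(N1)] if $A\in X^+\setminus X$, then $F$ contains some $Y\to A$ with $Y\subseteq X$;
\item[(N2)] if $X\to A$ is in $F$ and $B\in X$, then neither $A$ nor $B$ is in $(X\setminus\{B\})^+$.
\end{itemize}

\begin{lemma}\label{lem:acyclic}
Let $F$ be acyclic, let $B\in X$, and suppose that $B\notin(X\setminus\{B\})^+$. Then $F$ contains no $Y\to B$ with $Y\subseteq X^+$.
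\end{lemma}
\begin{proof}
Suppose that it does, and let $D\in Y$. If $D\in X$, then $D\in X\setminus\{B\}$. Otherwise (N1) gives $Y'\to D$ with $Y'\subseteq X$, and $B\notin Y'$ by acyclicity. Hence $Y\subseteq(X\setminus\{B\})^+$, so this closure contains $B$, a contradiction.
\end{proof}

\subsection{Strong Repairs and Choices}
We recall the construction of \cite{LS23}. An \emph{m-tuple} $\sigma$ gives each attribute $A$ a finite set $\sigma(A)$ of values, called a \emph{cell}. Its schema $sch(\sigma)$ consists of the attributes with nonempty cells, and $\tuples(\sigma)$ is the product of these cells. Two m-tuples \emph{meet on} $X$ if their $B$-cells intersect for every $B\in X$.

The m-Chase starts from the tuples of $T$, viewed as m-tuples. Whenever $\sigma$ and $\sigma'$ meet on $X$ for some $X\to A$ in $F$, both $A$-cells are replaced by their union. This rule is monotone and reaches a unique fixed point in polynomial time. We write $\Sigma^*$ for the result without redundancy, that is, for the set of its m-tuples that are maximal under cellwise inclusion. It has two properties.
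\begin{itemize}
\item[(P1)] It is \emph{stable}: if $X\to A$ is in $F$ and $\sigma,\sigma'$ meet on $X$, then $\sigma(A)=\sigma'(A)$.
\item[(P2)] If $|\sigma(A)|\ge2$, then $F$ contains some $X\to A$ with $X\subseteq sch(\sigma)$. In particular, a source cell holds at most one value.
\end{itemize}
The table $T^*=\bigcup_{\sigma\in\Sigma^*}\tuples(\sigma)$ has polynomial size, since $U$ is fixed.

\begin{definition}
A \emph{strong repair} of $T$ \cite{LS23} is a maximal subset of $T^*$ satisfying $F$ that intersects $\tuples(\sigma)$ for every $\sigma\in\Sigma^*$. A \emph{choice} of $T$ is a table $\{t_\sigma\mid\sigma\in\Sigma^*\}$ satisfying $F$, where $t_\sigma\in\tuples(\sigma)$ for each $\sigma$.\hfill$\Box$
\end{definition}

\begin{lemma}\label{lem:choice}
\begin{enumerate}
\item Distinct members of $\Sigma^*$ have no tuple in common.
\item Suppose that $F$ is acyclic, or that $T$ is null-free and the closure of the sources is $U$. Then the strong repairs of $T$ are exactly its choices.
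\end{enumerate}
\end{lemma}
\begin{proof}
{\bf 1.} Let $t$ be a tuple of both $\sigma$ and $\sigma'$. They have the same schema $W$ and meet on it. Let $A\in W$. If $F$ contains $X\to A$ with $X\subseteq W$, their $A$-cells are equal by (P1). Otherwise both cells are $\{t.A\}$ by (P2). So $\sigma=\sigma'$.

{\bf 2.} Let $\sigma\in\Sigma^*$ have schema $W$. We claim that $W\subseteq X^+$ for some $X\subseteq W$ on which the cells of $\sigma$ are singletons. Under the second hypothesis, take the sources. Under the first, take a minimal $X\subseteq W$ with $W\subseteq X^+$, and apply Lemma~\ref{lem:acyclic} and (P2) to each $B\in X$.

By (N1), a table satisfying $F$ therefore contains at most one member of $\tuples(\sigma)$. Hence a strong repair is a choice, and a choice cannot be enlarged within $T^*$.
\end{proof}

The two notions can differ otherwise. For $F=\{A\to B,B\to A\}$ and $\Sigma^*=\{(aa')(bb')\}$, the choice $\{ab\}$ extends to the strong repair $\{ab,a'b'\}$.

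On null-free tables, normalization is immaterial. Indeed, by induction on the computation of $X^+$, two members of a stable null-free set that meet on $X$ have equal cells on $X^+\setminus X$. So equivalent sets of dependencies give the same $\Sigma^*$ and the same choices.

The following lemma lets us specify examples and reductions directly by their m-tuples.

\begin{lemma}\label{lem:real}
Let $\Sigma$ be a finite stable set of m-tuples with schema $U$ whose source cells are singletons. Then $T=\bigcup_{\sigma\in\Sigma}\tuples(\sigma)$ is a null-free table of polynomial size, and its m-Chase is $\Sigma$.
\end{lemma}
\begin{proof}
The set $\Sigma$ satisfies (P1) and (P2). As in Lemma~\ref{lem:choice}(1), each $t\in T$ comes from a unique $\sigma$, and so no member of $\Sigma$ contains another. By stability and induction on the steps of the m-Chase, the m-tuple grown from $t$ stays inside $\sigma$.

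Conversely, let $a\in\sigma(A)$ with $a\neq t.A$. Then $F$ contains some $X\to A$. Replacing $t.A$ by $a$ gives a tuple of $T$ that agrees with $t$ on $X$, so the m-Chase adds $a$ to the cell of $t$. Thus $t$ grows to $\sigma$.
\end{proof}

\section{Consistent Query Answering}\label{sec:cqa}
\subsection{Queries and their Answers}
We consider queries
\begin{center}
$Q:$ {\tt select} $Z$ {\tt from} $T$ {\tt where} $\Gamma_1\wedge\dots\wedge\Gamma_m$.
\end{center}
Each conjunct $\Gamma_i$ is a Boolean combination of comparisons, between attributes or with constants. Our upper bounds use only that conjuncts can be evaluated in polynomial time. We allow $Z=\emptyset$, in which case $Q$ is \emph{Boolean}. The same effect is obtained by selecting an extra constant column that occurs in no dependency.

A tuple $t$ \emph{returns} $z$ if it is defined on all attributes of $Q$, satisfies the condition, and has $t.Z=z$.

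\begin{definition}
The \emph{certain answer} $\cert(Q)$ is the set of $z$ such that every choice contains a tuple returning $z$. The set $\srepans(Q)$ is defined in the same way from strong repairs. The \emph{local answer} $\loc(Q)$ is the set of $z$ such that, for some $\sigma\in\Sigma^*$, every member of $\tuples(\sigma)$ returns $z$.\hfill$\Box$
\end{definition}

The local answer is what row-by-row evaluation finds. Every strong repair contains a choice, so
\[\loc(Q)\subseteq\cert(Q)\subseteq\srepans(Q).\]
The second inclusion is an equality under either hypothesis of Lemma~\ref{lem:choice}(2).

\subsection{The Three Classes}
Let $G$ be an undirected graph on $U$. A query \emph{fits} $G$ if any two distinct attributes occurring in one conjunct are adjacent. For a determined attribute $A$, put
\[I(A)=\bigcap_{X\to A\in F}X^+ .\]
These are the attributes that two tuples must share whenever a dependency forces them to share $A$. Note that $A\in I(A)$.

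\begin{definition}
A determined attribute $A$ is \emph{exposed} if it has a neighbour in $G$ outside $I(A)$. The pair $(F,G)$ is \emph{local} if no attribute is exposed. It is \emph{nested} if the following hold:
\begin{itemize}
\item[(H1)] for every exposed $A$ and every $X\to A$ in $F$, the set $X$ consists of sources;
\item[(H2)] for all exposed $A$ and $A'$, either $A'\in I(A)$ or $A\in I(A')$.\hfill$\Box$
\end{itemize}
\end{definition}

Local pairs are nested. Given the normalized set $F$, both properties are tested in polynomial time by computing closures.

\begin{theorem}\label{th:main}
Let $F$ be normalized and let $G$ be a graph on $U$.
\begin{enumerate}
\item The equality $\cert(Q)=\loc(Q)$ holds for all tables and all queries fitting $G$ if and only if $(F,G)$ is local.
\item If $(F,G)$ is nested, then $\cert(Q)$ is computable in time polynomial in the sizes of $T$ and $Q$, for all $Q$ fitting $G$.
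\item If $(F,G)$ is not nested, it is coNP-complete to decide, given $T$ and a Boolean query fitting $G$, whether the query holds in every choice. This remains true for null-free tables. If $F$ is acyclic, it is true for one fixed query that only compares attributes with constants.
\end{enumerate}
If $F$ is acyclic, all three statements hold for strong repairs. They also hold for strong repairs of null-free tables whenever the closure of the sources is $U$.
\end{theorem}

Items 1 and 2 follow from Propositions~\ref{prop:local} and~\ref{prop:dp}, and item 3 from Propositions~\ref{prop:h1} and~\ref{prop:h2}. The last two sentences then follow from Lemma~\ref{lem:choice}, since all our counterexamples and reductions are null-free.

\begin{example}\rm
In Figure~\ref{fig}, $I(Dept)=\{Emp,Dept,Addr\}$ and $I(Addr)=\{Dept,Addr\}$. The graph with edges $\{Emp,Dept\}$ and $\{Dept,Addr\}$ gives a local pair. Adding $\{Dept,Site\}$ exposes only $Dept$, and the pair is nested because $Emp$ is a source. Adding $\{Addr,Site\}$ or $\{Addr,Emp\}$ exposes $Addr$, and then $Dept\to Addr$ violates (H1).\hfill$\Box$
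\end{example}

\begin{example}\label{ex:star}\rm
In a star schema, each key $K_i$ determines the attributes of dimension $i$, and all the keys together determine the measures. Condition (H1) always holds, and measures are never exposed. A non-key attribute of a dimension is exposed when it has a neighbour outside that dimension. So the pair is nested if and only if at most one dimension contains such attributes.\hfill$\Box$
\end{example}

\subsection{Answers without Repairs}
We treat answers and aggregates together. A \emph{weighting} is a list of functions $w_1,\dots,w_m$, where $w_i$ maps tuples over a set $S_i\subseteq U$ to nonnegative rationals. It \emph{fits} $G$ if each $S_i$ is a clique. Put $w(t)=\prod_iw_i(t.S_i)$ if $t$ is defined on every $S_i$, and $w(t)=0$ otherwise. The weight of a choice is $\sum_\sigma w(t_\sigma)$. By Lemma~\ref{lem:choice}(1), this counts each of its tuples once.

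Given $Q$ and $z$, take the indicator functions of the conjuncts and of the tests $A=z.A$ for $A\in Z$. This weighting fits $G$ if $Q$ does, and
\begin{equation}\label{eq:min}
z\in\cert(Q)\quad\Longleftrightarrow\quad\text{every choice has positive weight.}
\end{equation}

An \emph{assignment} $\alpha$ selects a value $\alpha(\sigma,A)$ in every nonempty cell of every exposed attribute $A$. We require that $\alpha(\sigma,A)=\alpha(\sigma',A)$ whenever $\sigma$ and $\sigma'$ meet on $X$ for some $X\to A$ in $F$. Assignments exist: by (P1), one may take the least value of each cell. Let $\tuples_\alpha(\sigma)$ be the set of tuples of $\sigma$ that carry the values selected by $\alpha$.

\begin{lemma}\label{lem:exchange}
For every weighting fitting $G$ and every assignment $\alpha$, there is a choice in which each $t_\sigma$ minimizes $w$ over $\tuples_\alpha(\sigma)$. There is also one in which each $t_\sigma$ maximizes it.
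\end{lemma}
\begin{proof}
Replace each zero value of each $w_i$ by $\varepsilon>0$, obtaining $w_i^\varepsilon$, and put
\[s(t)=\prod_{i:\,S_i\subseteq sch(t)}w_i^\varepsilon(t.S_i)>0 .\]
As $T^*$ is finite, we can take $\varepsilon$ so small that $w(t)<w(u)$ implies $s(t)<s(u)$ for tuples $t,u$ of the same m-tuple. Order the attributes. Let $t_\sigma$ be the lexicographically first minimizer of $s$ in $\tuples_\alpha(\sigma)$. It also minimizes $w$, so it remains to show that these tuples satisfy $F$.

Suppose that $t=t_\sigma$ and $t'=t_{\sigma'}$ are defined and equal on $X$, and let $V=X^+$. By (N1) and (P1), $\sigma$ and $\sigma'$ have the same cells on $V\setminus X$. In particular, $t$ and $t'$ are defined on the same attributes of $V$. By (N1) and the definition of an assignment, they are equal on those that are exposed. So, within $V$, they can differ only on
\[M=\{B\in(V\setminus X)\cap sch(\sigma)\mid B\text{ is not exposed}\}.\]
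For $B\in M$, (N1) gives $Y\to B$ with $Y\subseteq X$. All neighbours of $B$ therefore lie in $I(B)\subseteq Y^+\subseteq V$. Hence every $S_i$ that intersects $M$ is contained in $V$.

Exchange the $M$-values of $t$ and $t'$. This turns $t$ into some $u\in\tuples_\alpha(\sigma)$ and $t'$ into some $u'\in\tuples_\alpha(\sigma')$. A factor whose set $S_i$ avoids $M$ keeps its value in each tuple. A factor whose set intersects $M$ is present in both tuples or in neither, and its two values are exchanged, because $S_i\subseteq V$. Consequently
\[s(u)\,s(u')=s(t)\,s(t').\]
Minimality gives $s(u)\ge s(t)>0$ and $s(u')\ge s(t')>0$, so $s(u)=s(t)$ and $s(u')=s(t')$. The lexicographic rule now gives both $t.M\le t'.M$ and $t'.M\le t.M$. Thus $t$ and $t'$ agree wherever they are defined in $V$, and no dependency $X\to A$ is violated.

For maximization, take the first maximizer of $s$ and reverse the inequalities between values of $s$.
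\end{proof}

\begin{proposition}\label{prop:local}
If $(F,G)$ is local, then $\cert(Q)=\loc(Q)$ for every table and every $Q$ fitting $G$. Otherwise the equality fails for some null-free table and some $Q$ fitting $G$.
\end{proposition}
\begin{proof}
If no attribute is exposed, then $\tuples_\alpha(\sigma)=\tuples(\sigma)$. Let $z\notin\loc(Q)$. For the weighting of (\ref{eq:min}), every m-tuple has a tuple of weight zero. Lemma~\ref{lem:exchange} gives a choice of weight zero, so $z\notin\cert(Q)$.

Now let $A$ be exposed. Take $X\to A$ in $F$ and a neighbour $C\notin X^+$ of $A$. For $j\in\{0,1\}$, let $\sigma_j$ have the cell $\{0,1\}$ on $A$, the cell $\{0\}$ on the rest of $X^+$, and the cell $\{j\}$ outside $X^+$. These two m-tuples form a stable set, so Lemma~\ref{lem:real} applies. Let $Q$ select $X$ under the single conjunct
\[(A=0\wedge C=0)\vee(A=1\wedge C=1).\]
Its local answer is empty. In any choice, $X\to A$ forces a common $A$-value $j$, and the tuple of $\sigma_j$ satisfies the condition. So the zero tuple over $X$ is a certain answer.
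\end{proof}

\begin{corollary}\label{cor:bcnf}
For every normalized $F$, every query with an independent condition satisfies $\cert(Q)=\loc(Q)$. This equality holds for all queries and tables if and only if $F$ is in Boyce--Codd normal form.
\end{corollary}
\begin{proof}
An edgeless graph exposes nothing. The complete graph exposes nothing exactly when $X^+=U$ for every $X\to A$ in $F$.
\end{proof}

\section{Computational Issues}\label{sec:comp}
\subsection{Computing Answers for Nested Pairs}
\begin{proposition}\label{prop:dp}
Let $(F,G)$ be nested. Given $T$ and a weighting that fits $G$ and can be evaluated in polynomial time, the least and the greatest weight of a choice are computable in polynomial time.
\end{proposition}
\begin{proof}
We treat the least weight; for the greatest, replace $\min$ by $\max$. First delete the edges of $G$ that lie in no $S_i$. The set of exposed attributes can only shrink, so the pair stays nested. Call $\sigma$ \emph{active} if its schema contains every $S_i$. Active m-tuples are now defined on all exposed attributes, and the other m-tuples contribute zero.

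By (H1) and (P2), the exposed values of any choice form an assignment: two m-tuples that meet on a set of sources yield tuples equal on that set. Together with Lemma~\ref{lem:exchange}, this shows that the least weight is
\begin{equation}\label{eq:alpha}
\min_\alpha\ \sum_{\sigma\text{ active}}\ \min_{t\in\tuples_\alpha(\sigma)}w(t).
\end{equation}

For an exposed $A$, link two m-tuples defined on $A$ when they meet on $X$ for some $X\to A$ in $F$. All members of a connected component have the same $A$-cell. An assignment selects one value of this cell per component, with no other constraint. Let $\Pi_A$ be the partition that the components induce on the active m-tuples. The connecting paths may pass through inactive ones.

Let $A'\ne A$ be exposed, with $A'\in I(A)$. We claim that $\Pi_A$ refines $\Pi_{A'}$. For every $X\to A$ in $F$, we have $A'\in X^+$, and $A'\notin X$ by (H1). So $X$ contains the left-hand side of a dependency into $A'$. Along a path of $A$-links starting at an active m-tuple, all $A'$-cells are therefore equal and nonempty, and each link is also an $A'$-link. This proves the claim.

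By (H2), we can list the exposed attributes as $A_1,\dots,A_k$ so that their partitions $\Pi_1,\dots,\Pi_k$ are successively finer. Let $\Pi_{k+1}$ be the partition into singletons. For $K\in\Pi_j$ with $j\le k$, let $K(A_j)$ be the common $A_j$-cell of its members. Define
\begin{align*}
f_{k+1}(\{\sigma\};a_1,\dots,a_k)&=\min\{w(t)\mid t\in\tuples(\sigma),\ t.A_i=a_i\text{ for all }i\},\\
f_j(K;a_1,\dots,a_{j-1})&=\min_{a_j\in K(A_j)}\ \sum_{K'\in\Pi_{j+1},\,K'\subseteq K}f_{j+1}(K';a_1,\dots,a_j),
\end{align*}
where each $a_i$ ranges over the $A_i$-cell shared by the block in question. Once $a_1,\dots,a_j$ are fixed, distinct blocks $K'$ depend on disjoint parts of the assignment. By downward induction, $f_j$ is thus the least contribution of $K$ given $a_1,\dots,a_{j-1}$. Hence (\ref{eq:alpha}) equals $\sum_{K\in\Pi_1}f_1(K)$. There are at most $(k+1)|T^*|$ entries to compute, each in polynomial time.
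\end{proof}

There are at most $|T^*|$ candidate answers $z$. Testing (\ref{eq:min}) for each of them proves Theorem~\ref{th:main}(2).

\begin{example}\rm
For the query of the introduction and $z=e$, only $Dept$ is exposed, and the two m-tuples form one block. The value $d$ has cost $1+0$ and the value $d'$ has cost $0+1$. The minimum is $1$, so $e$ is a certain answer.\hfill$\Box$
\end{example}

\subsection{The Hard Pairs}
Certainty of a Boolean query is in coNP, since a choice that falsifies the query has polynomial size and is checked in polynomial time. For hardness we use {\sc Vertex Cover} \cite{Karp} and the following form of satisfiability.

A \emph{signed formula} is a set of clauses. Each clause $c$ is a nonempty set of variables with a sign $sg(c)\in\{0,1\}$, and it is satisfied when one of its variables takes the value $sg(c)$. Each variable $v$ also has a colour $\kappa(v)\in\{1,\dots,6\}$, and the variables of a clause have distinct colours.

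\begin{lemma}\label{lem:sat}
Satisfiability of signed formulas is NP-hard.
\end{lemma}
\begin{proof}
Start from a 3-CNF formula. Replace each variable $x$ by variables $x_i$ of colour $i$ and $\bar x_i$ of colour $i+3$, for $i=1,2,3$. Add the clauses $\{x_i,\bar x_j\}$ of sign $0$ for all $i,j$. Turn each original clause into a clause of sign $1$ by using copy $i$ of its $i$-th literal.

Given a solution of the original formula, set exactly the copies of true literals to $1$. Given a solution of the signed formula, make $x$ true exactly when some $x_i$ is $1$. Every literal with a copy of value $1$ is then true.
\end{proof}

When (H1) fails, a choice decides which tuples have to agree on an exposed attribute. When (H2) fails, two exposed attributes group the tuples in crossing ways. Each of these is enough for hardness.

\begin{proposition}\label{prop:h1}
If (H1) fails, certainty of Boolean queries fitting $G$ is coNP-hard on null-free tables. If $F$ is also acyclic, this holds for a fixed query that only compares attributes with constants.
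\end{proposition}
\begin{proof} See Appendix~\ref{app:h1}.\end{proof}

\begin{proposition}\label{prop:h2}
If (H1) holds and (H2) fails, certainty is coNP-hard on null-free tables for a fixed Boolean query that fits $G$ and only compares attributes with constants.
\end{proposition}
\begin{proof} See Appendix~\ref{app:h2}.\end{proof}

\subsection{Aggregates, Joins and Individual Conditions}
Following \cite{Agg}, the \emph{range} of an aggregate consists of its least and greatest values, here over all choices. We aggregate over the tuples that are defined on the attributes of the query and satisfy its condition.

\begin{corollary}\label{cor:agg}
If $(F,G)$ is nested, the ranges of {\tt count}, and of {\tt sum} over an attribute with nonnegative values, are computable in polynomial time for conditions fitting $G$. Otherwise, given the table and the condition, each endpoint of the range of {\tt count} is NP-hard to compute.
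\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:dp} to the indicators of the conjuncts, with the extra factor $t.M$ for a sum over $M$. For a pair that is not nested, Theorem~\ref{th:main}(3) shows that it is hard to decide whether the least count is zero. The greatest count is treated at the end of each appendix.
\end{proof}

Next, let $q$ be a Boolean conjunctive query without constants, of the following form. One atom ranges over $T$. It has distinct variables on a set $S$ of attributes, which we identify with these variables, and it matches the tuples defined on $S$. The other atoms range over pairwise distinct null-free relations that have no dependencies.

Link two of these other atoms if they share a variable outside $S$, and call the connected components \emph{groups}. Let $G_q$ join two attributes when they occur in a common group.

\begin{corollary}\label{cor:cq}
For every normalized $F$ and every such $q$, deciding whether $q$ holds for all choices of $T$ has polynomial data complexity if $(F,G_q)$ is nested, and is coNP-complete otherwise.
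\end{corollary}
\begin{proof}
With its variables outside $S$ quantified, each group is a polynomial-time condition on a clique of $G_q$. Adding a trivial test on each attribute of $S$, we obtain the upper bound from Proposition~\ref{prop:dp}. Membership in coNP is as before.

Appendix~\ref{app:h1} uses one binary condition on an edge. Appendix~\ref{app:h2} uses conditions on edges $\{A,C\}$ and $\{A',C'\}$. If $A$ and $A'$ are adjacent, these edges coincide and we merge the two conditions. If not, the edges come from different groups. It therefore suffices to make a group containing $A$ and $C$ express a given relation $\rho$ between the $A$-values and the $C$-values of $T$.

For each $(a,c)\in\rho$, insert the facts of the group obtained as follows: send $A$ to $a$, send $C$ to $c$, send every variable outside $S$ to a code of $(a,c)$, and let the other attributes range over their values in $T$. Since the group is connected and its relations are distinct, any match uses a single pair of $\rho$. Each remaining group is made always true in the same way, with one constant for all its variables outside $S$.
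\end{proof}

Finally, we fix the condition and let the dependencies vary. For a condition $\Gamma$, an attribute $A$ of $\Gamma$ and a value $a$, let $\Gamma_{A,a}$ be the set of tuples over the other attributes of $\Gamma$ that satisfy it together with $a$. Call $\Gamma$ \emph{monotone} if, for each $A$, these sets form a chain under inclusion. Examples are $A<B$, and every combination by $\wedge$ and $\vee$ of single-attribute tests on distinct attributes.

\begin{theorem}\label{th:cond}
If $\Gamma$ is monotone, every query with condition $\Gamma$ satisfies $\cert(Q)=\loc(Q)$, for every normalized $F$ and every table. Otherwise, after adding two attributes to those of $\Gamma$, there is a normalized acyclic $F$ for which the Boolean query with condition $\Gamma$ is coNP-complete.
\end{theorem}
\begin{proof}
Let $\Gamma$ be monotone. Then so is $\Delta=\Gamma\wedge(Z=z)$, for any candidate $z$. Linearly order the values of each attribute in $T$ so that $a\preceq a'$ implies $\Delta_{A,a}\subseteq\Delta_{A,a'}$, using any order for attributes not in $\Delta$. Take the first value of every nonempty cell. By (P1) this gives a choice. If its tuple $t_\sigma$ returns $z$, then so does every tuple of $\sigma$, as one sees by raising one value at a time. Hence $\cert(Q)\subseteq\loc(Q)$.

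If $\Gamma$ is not monotone, there are an attribute $A$, values $a_0,a_1$ and tuples $u_0,u_1$ such that $a_iu_j$ satisfies $\Gamma$ exactly when $i\ne j$. Take new attributes $K,B$ and $F=\{K\to B,B\to A,K\to A\}$. Represent each clause $c$ of a signed formula by an m-tuple with a private $K$-value, the variables of $c$ as its $B$-cell, $\{a_0,a_1\}$ as its $A$-cell, and $u_{sg(c)}$ elsewhere. Lemma~\ref{lem:real} applies.

A choice falsifies the query exactly when it takes $a_{sg(c)}$ for each $c$. By $B\to A$, such a choice exists if and only if one can pick a variable in each clause, with no variable picked by clauses of both signs. This is equivalent to satisfiability, and Lemma~\ref{lem:sat} concludes.
\end{proof}

\section{Related Work}\label{sec:rel}
\subsection{Comparison with the Approach of Laurent and Spyratos}
The m-Chase and strong repairs are due to \cite{LS23}. By Proposition~5(3) of that paper, its consistent answer $\consans(Q)$ is obtained from $\loc(Q)$ by removing the tuples that it classifies as inconsistent. Its Corollary~1 gives $\consans(Q)\subseteq\srepans(Q)$. For normalized acyclic dependencies, Theorem~\ref{th:main} identifies the pairs $(F,G)$ for which this removal is the only difference between the two answers, and classifies the complexity of $\srepans(Q)$ for all pairs.

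The closest exact algorithms are those of \cite{LS25}, for star schemas and independent conditions. Corollaries~\ref{cor:bcnf} and~\ref{cor:agg} cover independent conditions under all normalized dependencies, and Example~\ref{ex:star} shows how far independence can be relaxed in a star schema. The repairs of \cite{LS25} are defined differently, by preserving non-conflicting tuples, and our theorems make no claim about that definition.

\subsection{Comparison with Other Repair-Based Approaches}
Koutris and Wijsen \cite{KW} classify self-join-free conjunctive queries under primary keys and subset repairs, and exposure plays a role like that of their attacks. Suppose that tables are null-free and that each determined attribute has a single left-hand side, made of sources. Then each determined attribute can be stored in a keyed relation, and Corollary~\ref{cor:cq} falls within their setting. Our classification also covers nulls, several left-hand sides for one attribute, and left-hand sides whose own values are uncertain. On the other hand, they allow several inconsistent relations in one query.

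Our satisfiability reductions build on the classical ones for keys \cite{CM,FM}. The additional work lies in embedding them in an arbitrary set of dependencies without letting the m-Chase merge their cells.

Set-valued cells resemble OR-objects, whose query complexity is studied in \cite{IMV}. Repairs that modify values appear in \cite{BFFR}, and Molinaro and Greco \cite{MG} give tractable queries for such repairs under restricted dependencies. The recurrence of Proposition~\ref{prop:dp} is standard nonserial dynamic programming \cite{BB}. Lemma~\ref{lem:exchange} uses the separator principle behind that method for another purpose, namely to show that separately optimized rows are consistent with each other.

\section{Concluding Remarks and Future Work}\label{sec:concl}
For normalized acyclic dependencies, we have classified consistent answering over strong repairs according to which attributes a condition may relate. Without exposed attributes, a scan of the chased table gives the exact answer. If the pair is nested, a dynamic program gives it. In every remaining case some fixed Boolean query is coNP-complete. For cyclic dependencies, the same boundaries hold for choices, with the condition as part of the input.

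Three questions remain. First, a hard pair $(F,G)$ still has easy queries, since a particular condition or select list may remove the difficulty. A classification query by query should be expected to involve constraint satisfaction, as it does for keys \cite{Fontaine}. Second, outside the hypotheses of Lemma~\ref{lem:choice}(2), maximality can force several tuples of one m-tuple into a strong repair. Our algorithms are then sound for strong repairs but need not be complete. Third, it would be of interest to extend Corollary~\ref{cor:cq} to joins of several inconsistent tables.

\appendix
\section{Proof of Proposition~\ref{prop:h1}}\label{app:h1}
Let $A$ be exposed, and let $X\to A$ in $F$ have a determined attribute $B\in X$. Take $X_0\to A$ in $F$ and a neighbour $C\notin X_0^+$ of $A$. If $X_0$ contains a determined attribute, we use $X_0$ as $X$ and that attribute as $B$. We may thus assume that
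\begin{center}
(a) $X=X_0$, \quad or \quad (b) $X_0$ consists of sources.
\end{center}
Put $V=X^+$, $V_0=X_0^+$ and $P=(X\setminus\{B\})^+$. By (N2), $A$ and $B$ lie in $V\setminus P$. Every attribute of $V\setminus P$ is determined, since it is either $B$ or outside $X$.

Moreover $V\ne U$. In case (a), $C\notin V$. In case (b), $X_0\subseteq V$ would imply $X_0\subseteq X\setminus\{B\}$, and hence $A\in P$.

\medskip\noindent{\bf An auxiliary problem.}
We are given a finite set $L$ and a set of items. Each item $e$ has a nonempty list $L_e$ and a nonempty set $N_e\subseteq L$. A \emph{solution} picks $b_e\in L_e$ and $a_e\in N_e$ for each $e$, so that $b_e=b_f$ implies $a_e=a_f$. We use two NP-hard families of instances.
\begin{itemize}
\item[(I)] For arbitrary $F$, start from a graph and a bound $k$ between $1$ and its number of vertices. Let $L$ be the vertex set. The items are the edges, $L_e=\{1,\dots,k\}$, and $N_e$ consists of the ends of $e$. A solution uses at most $k$ values $a_e$, and these form a vertex cover. Conversely, number the vertices of a cover of size at most $k$. Let $a_e$ be an end of $e$ in the cover and let $b_e$ be its number. In this solution, $b_e=b_f$ if and only if $a_e=a_f$.
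\item[(II)] For acyclic $F$, start from a signed formula. Let $L=\{0,1\}$. The items are the clauses, $L_e$ is the set of variables of $e$, and $N_e=\{sg(e)\}$. A solution exists if and only if the formula is satisfiable. In this case $V\setminus\{B\}$ is closed, by (N2) and Lemma~\ref{lem:acyclic}.
\end{itemize}

\noindent{\bf The table.}
Code the members of $L$ and of the lists by nonnegative integers. Take pairwise distinct numbers $p_e>0$ and $p'_e<0$. For each item $e$ define two m-tuples:
\[
\sigma_e(D)=\begin{cases}\{0\}&D\in P,\\ L_e&D=B,\\ L&D\in V\setminus(P\cup\{B\}),\\ \{p_e\}&D\notin V,\end{cases}
\qquad
\sigma'_e(D)=\begin{cases}\sigma_e(D)&D\in V_0,\\ \{p'_e\}&D\notin V_0.\end{cases}
\]
They are all distinct, because $V\ne U$ and $C\notin V_0$. Their source cells are singletons.

We check stability. The m-tuples $\sigma_e$ and $\sigma'_e$ have equal cells on the closed set $V_0$ and disjoint cells elsewhere. Two m-tuples of different items have disjoint cells outside a closed set $W$, which is $V$ or $V\cap V_0$, and equal cells on $W\setminus\{B\}$. So only a dependency $Y\to B$ with $Y\subseteq W$ could violate stability. In (I), such a dependency gives $B\in W$, and the two $B$-cells are equal. In (II), there is no such dependency, because $V\setminus\{B\}$ is closed. Lemma~\ref{lem:real} therefore gives a null-free table with this m-Chase.

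\medskip\noindent{\bf The query.}
Let $\Gamma$ state that, for some item $e$, we have $C=p'_e$ and $A\notin N_e$. This is one conjunct on the edge $\{A,C\}$. In (II), take $p'_e$ in the interval $(-1,0)$ if $sg(e)=1$, and $p'_e<-1$ otherwise. On our tables, $\Gamma$ is then equivalent to the fixed condition
\[(-1<C\wedge C<0\wedge A=0)\ \vee\ (C<-1\wedge A=1).\]
Write $t_e,t'_e$ for the tuples that a choice takes from $\sigma_e,\sigma'_e$. The choice falsifies the query if and only if $t'_e.A\in N_e$ for every $e$.

\medskip\noindent{\bf Correctness.}
Suppose that a choice falsifies the query, and put $a_e=t'_e.A$. In case (a), put $b_e=t'_e.B$. The tuples $t'_e$ all agree on $X\setminus\{B\}$, so $X\to A$ shows that we have a solution. In case (b), $t_e$ and $t'_e$ agree on the sources $X_0$, so $t_e.A=a_e$. Put $b_e=t_e.B$ and apply $X\to A$ to the tuples $t_e$.

Conversely, take a solution, of the special form described above in case (I). Let $t_e$ take $b_e$ on $B$ and $a_e$ on all of $V\setminus(P\cup\{B\})$. Let $t'_e$ copy $t_e$ on $V_0$. All remaining cells are singletons. For $e\ne f$, the tuples $t_e$ and $t_f$ agree exactly on
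\[V\ \text{ if }b_e=b_f,\qquad P\ \text{ if }a_e\ne a_f,\qquad V\setminus\{B\}\ \text{ otherwise.}\]
The last case arises only in (II), so these sets are closed. Replacing one or both tuples by their primed versions intersects the set with $V_0$. Finally, $t_e$ and $t'_e$ agree exactly on $V_0$. Hence the tuples form a choice, and it falsifies the query.

For Corollary~\ref{cor:agg}, replace $A\notin N_e$ by $A\in N_e$ in $\Gamma$. The greatest count then equals the number of items if and only if a solution exists.\hfill$\Box$

\section{Proof of Proposition~\ref{prop:h2}}\label{app:h2}
Let $A,A'$ be exposed, with $A'\notin I(A)$ and $A\notin I(A')$. If they are adjacent, put $C=A'$ and $C'=A$. Otherwise take a neighbour $C\notin I(A)$ of $A$ and a neighbour $C'\notin I(A')$ of $A'$. In the latter case $C$ and $C'$ lie outside $\{A,A'\}$, though they may be equal.

Choose $X_1\to A$, $X_2\to A$, $X_3\to A'$ and $X_4\to A'$ in $F$ whose closures $V_i=X_i^+$ satisfy
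\[A'\notin V_1,\qquad C\notin V_2,\qquad A\notin V_3,\qquad C'\notin V_4.\]
By (H1), every $X_i$ consists of sources.

\medskip\noindent{\bf A labelled graph.}
Given a signed formula, create a node for each variable and each clause. For each occurrence of a variable $v$ in a clause $c$, join them by a path with three new inner nodes, labelling its edges as follows:
\[v\ \overset{V_2}{\text{------}}\ \bullet\ \overset{V_1}{\text{------}}\ r_{v,c}\ \overset{V_3}{\text{------}}\ \bullet\ \overset{V_4}{\text{------}}\ c .\]
For an attribute $D$, a \emph{$D$-component} is a connected component of the graph obtained by keeping all nodes and only the edges whose label contains $D$. Let $Ag(n,n')$ be the set of attributes $D$ for which the nodes $n$ and $n'$ lie in the same $D$-component.

We claim that $Ag(n,n')$ is a closed proper subset of $U$ whenever $n\ne n'$. It is the union, over the simple paths from $n$ to $n'$, of the intersection of the labels on the path. If there is no path, it is empty.

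A path containing a whole occurrence path contributes $V_1\cap V_2\cap V_3\cap V_4$, which is contained in the contribution of every path. Any other simple path visits at most one variable or clause node, so it has at most $6$ edges. Every cycle has at least $16$ edges, so at most one such short path joins $n$ to $n'$. The union is therefore the contribution of a single path. This is an intersection of closed proper subsets of $U$, which proves the claim.

\medskip\noindent{\bf The table.}
The $A$-component of $v$ consists of the half-paths from $v$ to its nodes $r_{v,c}$. Give this component two values, $(v,0)$ and $(v,1)$. The $A'$-component of $c$ consists of the half-paths from $c$ to its nodes $r_{v,c}$. Give it one value $(c,v)$ for each variable $v$ of $c$. Give every other component, of every attribute, one private value.

For each node $n$, let $\sigma_n(D)$ be the set of values of its $D$-component. The cells of $\sigma_n$ and $\sigma_{n'}$ are equal on $Ag(n,n')$ and disjoint elsewhere. By the claim, these m-tuples are distinct and form a stable set, so Lemma~\ref{lem:real} applies.

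In any choice, two nodes joined by an edge labelled $V_i$ agree on the sources $X_i$. So a single value is taken throughout the $A$-component of each variable, and throughout the $A'$-component of each clause. Conversely, taking one value per component gives tuples that agree exactly on the closed sets $Ag(n,n')$, and hence gives a choice. A choice thus amounts to a truth value for each variable, together with a pointer from each clause to one of its variables.

\medskip\noindent{\bf The query.}
We attach a bit, a colour, or both to some of the values.
\begin{itemize}
\item The $A$-value $(v,\beta)$ has bit $\beta$ and colour $\kappa(v)$.
\item The $A'$-value $(c,v)$ has bit $sg(c)$ and colour $\kappa(v)$.
\item If $A$ and $A'$ are not adjacent, the $C$-value of $r_{v,c}$ has bit $sg(c)$, and its $C'$-value has colour $\kappa(v)$.
\end{itemize}
The last item is well defined. A path between middle nodes of different clauses passes through a variable node, so it has an edge labelled $V_2$, which omits $C$. Hence such nodes have different $C$-values. Symmetrically, middle nodes of different variables have different $C'$-values.

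Let $\Gamma=\Gamma_1\wedge\Gamma_2$. Here $\Gamma_1$ says that the values of $A$ and $C$ both have bits and that these differ. Similarly, $\Gamma_2$ says that the values of $A'$ and $C'$ both have colours and that these are equal. This condition fits $G$. Counting absent bits and colours, there are $21$ combinations. Reserve disjoint rational intervals for them, and code the values by distinct rationals in the appropriate intervals. Then $\Gamma$ is a fixed condition made of comparisons with constants.

\medskip\noindent{\bf Correctness.}
At a node that is not of the form $r_{v,c}$, the $A$-value or the $A'$-value has neither bit nor colour, so $\Gamma$ fails. At $r_{v,c}$, the conjunct $\Gamma_1$ holds exactly when the truth value of $v$ differs from $sg(c)$. Since colours within $c$ are distinct, $\Gamma_2$ holds exactly when $c$ points to $v$.

A choice therefore falsifies the query if and only if every clause points to a variable that satisfies it. Such a choice exists if and only if the formula is satisfiable, and Lemma~\ref{lem:sat} gives coNP-hardness.

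For Corollary~\ref{cor:agg}, require equal bits in $\Gamma_1$. The count is then the number of clauses that point to a satisfying variable. Its greatest value is the number of clauses if and only if the formula is satisfiable.\hfill$\Box$

\end{document}
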